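# On the nonexistence of solutions to quasivariational inclusion problems with moving linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorem of Hai, Khanh and Quan for quasivariational inclusions requires a constraint map with open lower sections. For two classes of continuous linear constraints on compact convex subsets of $\mathbb R^m$, we determine exactly when this hypothesis can be dropped. For equality constraints $\phi y=g(x)$ on a polytope, the condition is that $g\equiv u$ on some nonempty fibre $\{\phi x=u\}$. For inequality constraints with moving right-hand sides and uniquely solvable nearest-point problems, the condition is that the constraint set agree, near each feasible point, with a polytope formed by the feasible points. Otherwise existence fails even for a bounded operator that is single-valued and continuous except at one point. We show that the existence statement of these authors for weak traffic equilibria is false, and we find all continuous demands and tolerances for which it is true.

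**Keywords** Quasivariational inclusion problems · Quasivariational inequalities · Open lower sections · Nonexistence of solutions · Traffic networks

**Mathematics Subject Classification** 49J40 · 47H04 · 90B20 · 90C33

## 1 Introduction

Problems whose constraint set moves with the unknown originate in impulse control [1]. Existence theorems for them divide the continuity requirements between the objective and the constraint. Shafer and Sonnenschein [12] admit any continuous convex constraint map, but need the improvement relation to have an open graph. Yannelis and Prabhakar [13] need only open lower sections for this relation, but impose the same property on the constraint map. The theorem of Hai, Khanh and Quan [7, Theorem 2.1] is of the second kind.

Open lower sections are a severe restriction. If a constraint map on a convex set is also closed, then each lower section is open and closed, so the map is constant. The main theorem of [7] avoids this by using two constraint maps. Its applications to traffic networks [7, Corollaries 3.6 and 3.7], however, attribute both properties to a single map describing elastic demands with tolerances. One is led to ask for which constraint maps the conclusion holds anyway.

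Finite-dimensional problems with discontinuous data were studied by Cubiotti [4,5] and Yao [14]. The work closest to ours is that of Castellani, Giuli and Pappalardo [3]. Refining [5], they allow lower semicontinuous constraints at the price of an additional hypothesis on the improvement sets, such as openness (see Theorem 1.2). These are sufficient conditions. We know of no earlier description of the linear constraints for which no additional hypothesis is needed.

We give such a description for two classes of linear constraints with variable right-hand sides, a standard type of constraint in computation [6]. In both classes, existence is guaranteed only when the problem contains a problem with a fixed constraint set. Section 2 proves the two characterizations. Section 3 applies them to equilibrium problems, obstacle constraints and traffic networks. There we refute [7, Corollary 3.7], compute the least tolerance that restores it, and bound from below the set of flows at which a counterexample must be singular.

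Throughout, $A\subseteq\mathbb R^m$ is nonempty, compact and convex, and "open" means open in $A$. The norm $|\cdot|$ is Euclidean, and $\Pi_K$ is the metric projection onto a closed convex set $K$. We call $P:A\to2^A$ *admissible* if

- $P(x)$ is convex and $x\notin P(x)$, for all $x\in A$;
- the lower section $P^{-1}(y)=\{x\in A\mid y\in P(x)\}$ is open, for all $y\in A$.

Given $S:A\to2^A$, we consider the problem

(IP) Find $\bar x\in S(\bar x)$ such that $S(\bar x)\cap P(\bar x)=\emptyset$.

We call $S$ *universal* if (IP) is solvable for every admissible $P$.

In any of the four inclusion problems of [7], take $H=F$ and let $P(x)$ consist of the points $y$ at which the required relation fails. Then assumptions (ii) and (iii) of [7, Theorem 2.1] say that $P$ is admissible. Every admissible $P$ arises in this way: let $F$ be the indicator of its graph and let $G\equiv\{0\}$. Thus $S$ is universal exactly when the conclusion of that theorem holds for $S_1=S_2=S$ without assumption (iv). Two particular cases will be used.

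(a) For a bifunction $\Phi$ on $A\times A$, the choice $P(x)=\{y\mid\Phi(x,y)<0\}$ gives the quasiequilibrium problem.

(b) For $T:A\to2^{\mathbb R^m}$, always assumed to have nonempty values, put
$$P_T(x)=\{y\in A\mid \langle t,y-x\rangle<0\ \text{ for all }t\in T(x)\}.$$
Then (IP) becomes

(QVI) Find $\bar x\in S(\bar x)$ such that each $y\in S(\bar x)$ satisfies $\langle t,y-\bar x\rangle\ge0$ for some $t\in T(\bar x)$.

The map $P_T$ is admissible if and only if $T$ satisfies the closedness condition

(C) for all $y\in A$, the set $\{x\in A\mid\exists t\in T(x),\ \langle t,y-x\rangle\ge0\}$ is closed.

Besides Brouwer's theorem, we use the following known results.

**Theorem 1.1** (Fan–Browder, see [2]) *If $P$ is admissible and $K\subseteq A$ is nonempty, compact and convex, then $P(x)\cap K=\emptyset$ for some $x\in K$.*

**Theorem 1.2** (a case of [3, Theorem 3.3]) *Let $A$ be a polytope. Let $S$ be lower semicontinuous, with nonempty convex values and a closed set of fixed points. If $P$ is admissible and has open values, then (IP) is solvable.*

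We also use Hoffman's theorem [8]: for a fixed matrix, the nonempty solution sets of a system of linear inequalities depend on the right-hand side in a Lipschitz way, for the Hausdorff distance.

## 2 The main results

For a linear map $\phi:\mathbb R^m\to\mathbb R^l$, write $A_u=\{x\in A\mid\phi x=u\}$ for its fibres in $A$. Put
$$\Phi_T(x,y)=\sup_{t\in T(x)}\langle t,y-x\rangle\in(-\infty,+\infty].$$
If $T$ has polyhedral values, this supremum is attained whenever it is finite. In that case, upper semicontinuity (usc) of all the functions $\Phi_T(\cdot,y)$ implies (C).

The first theorem allows an arbitrary closed set $E$ of feasible points, so that it covers both exact constraints and constraints with tolerances.

**Theorem 2.1** *Let $A$ be a polytope, $\phi$ be linear and $E\subseteq A$ be closed. The following are equivalent.*

*(i) For every admissible $P$, there is $x\in E$ with $P(x)\cap A_{\phi x}=\emptyset$.*

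*(ii) The same holds for $P=P_T$, whenever $T$ has polyhedral values and all the functions $\Phi_T(\cdot,y)$ are usc.*

*(iii) $E$ contains a nonempty fibre $A_u$.*

*Proof* Theorem 1.1 with $K=A_u$ shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. We construct an operator violating (ii).

For $u\in\phi(A)$ choose $p_u\in A_u\setminus E$. By Hoffman's theorem, $\Pi_{A_{u'}}(p_u)\to p_u$ as $u'\to u$ in $\phi(A)$. Hence $\Pi_{A_{u'}}(p_u)\notin E$ for all $u'$ in a neighborhood of $u$ in $\phi(A)$. Take $\delta>0$ such that $\delta\sqrt l$ is less than a Lebesgue number of the resulting cover. Partition $\mathbb R^l$ into the half-open cubes
$$B=\prod_{j=1}^l\big(k_j\delta,(k_j+1)\delta\big],\qquad k_j\in\mathbb Z.$$
For each cube $B$ meeting $\phi(A)$, there is then $p_B\in A$ such that
$$\Pi_{A_u}(p_B)\notin E\quad\text{for all }u\in B\cap\phi(A).\tag{1}$$

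Fix any $M\ge0$. For $s\in(k\delta,(k+1)\delta]$ put
$$\lambda(s)=M+\frac1{(s-k\delta)^2},\qquad
\Lambda(s)=\begin{cases}\{\lambda(s)\}&\text{if }s\notin\delta\mathbb Z,\\ [\lambda(s),+\infty)&\text{if }s\in\delta\mathbb Z.\end{cases}$$
For $x\in A$ with $u=\phi x\in B$, define the polyhedron
$$T(x)=x-p_B+\phi^{\top}\big(\Lambda(u_1)\times\dots\times\Lambda(u_l)\big).\tag{2}$$

We check that $\Phi_T(\cdot,y)$ is usc at a given point $x^0$. Let $u^0=\phi x^0$, $v=\phi y$ and $J=\{j\mid u_j^0\in\delta\mathbb Z\}$. If $v_j>u^0_j$ for some $j\in J$, then $\Phi_T(x^0,y)=+\infty$ and there is nothing to prove. So assume that $v_j\le u_j^0$ for all $j\in J$.

For $x$ near $x^0$ and $u=\phi x\in B$, the relation $u_j\in\delta\mathbb Z$ forces $j\in J$ and $u_j=u_j^0$. Therefore
$$\Phi_T(x,y)=\langle x-p_B,y-x\rangle+\sum_{j=1}^l\lambda(u_j)(v_j-u_j).\tag{3}$$
As $x\to x^0$ with $u$ in the cube containing $u^0$, this expression tends to $\Phi_T(x^0,y)$. If $u$ lies in another cube, then $u_j>u_j^0$ for some $j\in J$. Each such $j$ contributes at most $-1/(u_j-u_j^0)$ to (3), while the remaining terms stay bounded. Along these points, (3) tends to $-\infty$. This proves upper semicontinuity.

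Finally, if $y\in A_{\phi x}$, then $\langle t,y-x\rangle=\langle x-p_B,y-x\rangle$ for every $t\in T(x)$. Hence $P_T(x)\cap A_{\phi x}=\emptyset$ means that $x=\Pi_{A_{\phi x}}(p_B)$. By (1), no such $x$ lies in $E$. □

The last term of (2) is invisible along the fibres. For inequality constraints such a term does affect the solutions, and a different argument is needed. Let
$$S(x)=\{y\in\mathbb R^m\mid\langle a_i,y\rangle\le b_i(x),\ i=1,\dots,k\},\tag{4}$$
where the $b_i:A\to\mathbb R$ are continuous and $\emptyset\ne S(x)\subseteq A$ for all $x\in A$. Put $E=\{x\in A\mid x\in S(x)\}$ and $\pi(x,z)=\Pi_{S(x)}(z)$. The map $\pi$ is continuous by Hoffman's theorem. We assume that the nearest-point problems are uniquely solvable:

(U) for each $z\in\mathbb R^m$, the equation $x=\pi(x,z)$ has exactly one solution $x=R(z)$.

A solution always exists by Brouwer's theorem. It is unique under the usual assumption that $\pi(\cdot,z)$ is a contraction; see [11].

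**Theorem 2.2** *Let $S$ be as in (4) and satisfy (U). The following are equivalent.*

*(i) $S$ is universal.*

*(ii) (QVI) is solvable for every bounded convex-valued $T$ that satisfies (C) and is single-valued and continuous outside one point.*

*(iii) $E=\{y\mid\langle a_i,y\rangle\le c_i,\ i=1,\dots,k\}$ for some constants $c_i$, and for each $x\in E$ the sets $S(x)$ and $E$ coincide in a neighborhood of $x$.*

Under (iii), (QVI) is simply the variational inequality on the fixed polytope $E$.

For $x\in E$, write
$$I(x)=\{i\mid\langle a_i,x\rangle=b_i(x)\},\qquad N(x)=\operatorname{cone}\{a_i\mid i\in I(x)\},\qquad V(x)=N(x)^\perp,$$
with $\operatorname{cone}\emptyset=\{0\}$. Since $N(x)$ is the normal cone to $S(x)$ at $x$,
$$R(z)=x\iff x\in E\ \text{ and }\ z-x\in N(x).\tag{5}$$
The map $R$ has a closed graph and takes values in a compact set. It is therefore a continuous retraction of $\mathbb R^m$ onto $E$.

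**Lemma 2.1** *Assume (U) and statement (ii) of Theorem 2.2. If $x_0=R(z_0)$, then $R(z_0+v)=x_0+v$ for all sufficiently small $v\in V(x_0)$.*

*Proof* Put $I=I(x_0)$, $V=V(x_0)$ and $W=V^\perp$. Choose $\rho>0$ such that, whenever $x\in A$, $|x-x_0|<\rho$ and $|z-z_0|<\rho$,
$$\langle a_i,x\rangle<b_i(x)\quad\text{and}\quad\langle a_i,\pi(x,z)\rangle<b_i(x)\qquad\text{for all }i\notin I.\tag{6}$$
For such $x$ and $z$ we have $z-\pi(x,z)\in W$. Choose $\eta\in(0,\rho)$ such that $|R(z)-x_0|<\rho$ for $|z-z_0|\le\eta$. Given a unit vector $e\in V$, put
$$\nu(s)=z_0+se-R(z_0+se)\in W,\qquad |s|\le\eta.$$
It suffices to prove that $\nu$ is constant. Supposing that it is not, we build an unsolvable (QVI).

*Step 1: the singular point.* Let $\nu_1$ be a value of $\nu$ of least norm. The set $\nu^{-1}(\nu_1)$ is a nonempty closed proper subset of $[-\eta,\eta]$. After replacing $e$ by $-e$ if necessary, we find $s_1$ and $r>0$ such that $\nu(s_1)=\nu_1$ and $\nu(s)\neq\nu_1$ for $s\in(s_1,s_1+r]\subseteq[-\eta,\eta]$.

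Put $z=z_0+s_1e$ and move the origin to $R(z)$. Then $R(z)=0$ and $z=\nu_1\in W$. Decrease $r$ so that (6) holds for this $z$ and all $x\in A$ with $|x|\le2r$. For these $x$ we have $\pi(x,z)\in W$.

From now on, decompose points as $x=v+w$ with $v\in V$ and $w\in W$. For $0<s\le r$, we have $R(z+se)=se+w$ with $w=z-\nu(s_1+s)$. Here $w\ne0$ and $|w-z|\ge|z|$, so
$$2\langle w,w-z\rangle=|w|^2+|w-z|^2-|z|^2>0.\tag{7}$$

*Step 2: a field of feasible directions.* The set
$$D=\{x=v+w\in E\mid |x|\le r,\ v\in\mathbb R_+e,\ \langle w,w-z\rangle\le0\}$$
is compact and contains $0$. For $x\in E$, define
$$\theta(x)=\min\{1,\operatorname{dist}(x,D)/r\},\qquad d(x)=\pi(x,z)-x+(1-\theta(x))v.$$
If $|x|\ge2r$, then $\theta(x)=1$. If $|x|\le2r$, then $I(x)\subseteq I$ by (6). In both cases $\langle a_i,d(x)\rangle\le0$ for $i\in I(x)$, and hence
$$x+\tau d(x)\in S(x)\quad\text{for small }\tau>0.\tag{8}$$
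For $|x|\le2r$, the components of $d(x)$ in $V$ and $W$ are $-\theta(x)v$ and $\pi(x,z)-w$, respectively.

We claim that $d(x)\ne0$ for $x\in E\setminus\{0\}$. Suppose that $d(x)=0$. If $\theta(x)=1$ or $v=0$, then $x=\pi(x,z)$, contrary to (U). Otherwise $|x|<2r$, and comparing components gives $\theta(x)=0$ and $\pi(x,z)=w$. Thus $x\in D$, and $v=se$ with $0<s\le r$.

By (6), $z-w$ is a nonnegative combination of vectors $a_i$ with $i\in I$ and $\langle a_i,w\rangle=b_i(x)$. These indices belong to $I(x)$, because $v\in V$. So $z+se-x=z-w\in N(x)$, and $x=R(z+se)$ by (5). Now (7) contradicts $x\in D$. The claim follows.

*Step 3: separation.* Fix $L\ge\max\{2r,\operatorname{diam}A\}$. For $x\in A\setminus\{0\}$, let
$$H(x)=\begin{cases}\{se\mid 2|x|\le s\le L\}&\text{if }|x|\le r,\\ \emptyset&\text{if }|x|>r.\end{cases}$$
We show that some $t$ with $|t|\le1$ satisfies
$$\langle t,h-x\rangle<0\ \text{ for all }h\in H(x),\qquad\text{and}\qquad\langle t,d(x)\rangle<0\ \text{ if }x\in E.\tag{9}$$
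We know that $x\notin H(x)$, and that $d(x)\ne0$ if $x\in E$. By strict separation, it is enough to exclude a relation
$$d(x)=\mu(x-se),\qquad x\in E,\quad 0<|x|\le r,\quad\mu>0,\quad s\ge2|x|.$$
Its two components are
$$(\mu+\theta(x))v=\mu se,\qquad \pi-w=\mu w,\tag{10}$$
where $\pi=\pi(x,z)$. The first equality gives $v\in\mathbb R_+e$. Since $x\in S(x)$ and $z-\pi\in W$, we have $\langle z-\pi,w-\pi\rangle=\langle z-\pi,x-\pi\rangle\le0$. Hence
$$\mu\langle z-w,w\rangle=\langle z-w,\pi-w\rangle=\langle z-\pi,\pi-w\rangle+|\pi-w|^2\ge0.$$
So $x\in D$ and $\theta(x)=0$. Then (10) gives $v=se$, which is impossible because $s\ge2|x|>|v|$. This proves (9).

*Step 4: the operator.* The sets $E$ and $\{|x|\le r\}$ are closed, and $d$ and the endpoints of $H$ are continuous on them. Thus a vector $t$ satisfying (9) at $x$ also satisfies it near $x$. The conditions on $t$ are convex, so a partition of unity on $A\setminus\{0\}$ gives a continuous map $T$ on this set, with $|T|\le1$, such that $t=T(x)$ satisfies (9). Complete it by
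$$T(0)=\{t\mid |t|\le1,\ \langle t,e\rangle<0\}.$$
Then $P_T(0)=A\cap\{se\mid s>0\}$. Each point of $P_T(0)$ lies in $H(x)$, and hence in $P_T(x)$, for all small $x\ne0$. Together with continuity away from $0$, this proves (C).

By (8) and (9), no point of $E\setminus\{0\}$ solves (QVI). The origin is not a solution either: since $I(0)\subseteq I$, we have $se\in S(0)\cap P_T(0)$ for small $s>0$. This contradicts (ii). □

*Proof of Theorem 2.2* Clearly (i) implies (ii).

Assume (ii), and let $x\in E$. Apply Lemma 2.1 with $z_0=x$, and with $z_0=x+a_i$ for each $i\in I(x)$. By (5), for all small $v\in V(x)$ we get $x+v\in E$ and $N(x+v)\supseteq N(x)$. Therefore
$$R(x+v+n)=x+v\qquad\text{for small }v\in V(x)\text{ and all }n\in N(x).$$
So $R$ agrees with the orthogonal projection onto the flat $x+V(x)$ on a set that contains $R^{-1}(x)$ and has nonempty interior. Distinct affine maps cannot agree on a nonempty open set, so only countably many flats occur. Consequently the continuous map $\Psi=2R-\mathrm{id}$ agrees at every point with one of countably many affine isometries.

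It follows that $\Psi$ is nonexpansive. Indeed, fix $z,z'$ and a unit vector $\xi$, and put $h(s)=\langle\xi,\Psi(z+s(z'-z))\rangle$. Partition $[0,1]$ into countably many Borel sets, on each of which $h$ agrees with an affine function whose slope is at most $|z'-z|$ in modulus. The interval $h([0,1])$ then has measure at most $|z'-z|$. Thus $|h(1)-h(0)|\le|z'-z|$.

For $y\in E$ we have $\Psi(y)=y$, and the inequality $|\Psi(z)-y|\le|z-y|$ becomes
$$\langle z-R(z),y-R(z)\rangle\le0\qquad(z\in\mathbb R^m,\ y\in E).\tag{11}$$
Put $c_i=\max_{y\in E}\langle a_i,y\rangle$. Taking $z=x+a_i$ in (11) gives $\langle a_i,x\rangle=c_i$ for $x\in E$ and $i\in I(x)$.

Suppose that $\langle a_i,y\rangle\le c_i$ for all $i$, and let $x=R(y)$. Then $y-x=\sum_{i\in I(x)}\mu_ia_i$ with $\mu_i\ge0$, so
$$|y-x|^2=\sum_{i\in I(x)}\mu_i(\langle a_i,y\rangle-c_i)\le0.$$
Hence $y\in E$, and $E$ has the form stated in (iii). By (11), $R=\Pi_E$. By (5), the polyhedra $E$ and $S(x)$ have the same normal cone at each $x\in E$, so they coincide near $x$. This proves (iii).

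Finally, assume (iii), and suppose that (IP) is unsolvable for some admissible $P$. For $x\in E$, put
$$\widetilde S(x)=\{y\mid\langle a_i,y\rangle\le c_i\text{ for all }i\text{ with }\langle a_i,x\rangle=c_i\}.$$
The set $\widetilde S(x)-x$ is the tangent cone to $E$ at $x$, so $S(x)\subseteq\widetilde S(x)$. The lower sections of $\widetilde S$ are open in $E$. Thus $P\cap\widetilde S$ has nonempty convex values and open lower sections on $E$, and a partition of unity gives a continuous selection $y(\cdot)$.

By Brouwer's theorem, $x=\Pi_E(y(x))$ for some $x\in E$. The vector $y(x)-x$ is both normal and tangent to $E$ at $x$, so it vanishes. This contradicts $x\notin P(x)$. □

**Remark 2.1** Assumption (U) cannot simply be deleted. On $[0,1]$, the map $S(x)=\{x^2\}$ is universal, but $E=\{0,1\}$. Theorem 2.1 needs no uniqueness assumption. We do not classify general inequality constraints without (U).

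Linearity of the constraints is also essential. The next observation shows, for instance, that a continuously moving ball is always universal.

**Proposition 2.1** *Let $S:A\to2^A$ be Hausdorff continuous, with nonempty compact convex values. Suppose that the midpoint of any two distinct points of $S(x)$ is interior to $S(x)$ in $\mathbb R^m$. Then $S$ is universal.*

*Proof* Let $E$ be the set of fixed points of $S$, and suppose that (IP) is unsolvable for an admissible $P$. For $x_0\in E$, choose $y\in S(x_0)\cap P(x_0)$. The point $(x_0+y)/2$ is interior to a simplex contained in $S(x_0)$. Perturbing its vertices shows that $(x+y)/2\in S(x)$ for $x$ near $x_0$. Also $y\in P(x)$ for $x$ near $x_0$.

By a partition of unity, glue these local selections of $S$ with the selection $\Pi_{S(x)}(0)$ on $A\setminus E$. The resulting continuous selection has a fixed point $x$, which lies in $E$. Its value at $x$ is $(x+y')/2$ for some $y'\in P(x)$. Hence $x\in P(x)$, a contradiction. □

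## 3 Applications

### 3.1 Equilibrium problems

**Corollary 3.1** *Let $A$ be a polytope, $g:A\to\phi(A)$ be continuous and $S(x)=A_{g(x)}$. Then $S$ is universal if and only if $g\equiv u$ on some nonempty fibre $A_u$.*

*If there is no such fibre, the quasiequilibrium problem is unsolvable for some bounded $\Phi$ such that $\Phi(x,x)=0$, $\Phi(\cdot,y)$ is usc, and $\Phi(x,\cdot)$ is quasiconvex and lower semicontinuous.*

*Proof* Apply Theorem 2.1 to $E=\{x\in A\mid\phi x=g(x)\}$. For the last assertion, take $\Phi=\arctan\Phi_T$, with $T$ given by (2) and $\arctan(+\infty)=\pi/2$. □

For equality constraints, this identifies precisely when openness of the values of $P$ can be omitted from Theorem 1.2.

### 3.2 Implicit obstacle problems

**Corollary 3.2** *Let $A=[0,1]^m$, and let $\psi:A\to(0,1]^m$ be a contraction in the maximum norm, with fixed point $c$. The map $S(x)=\{y\mid0\le y\le\psi(x)\}$ is universal if and only if, for every $i$,*
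$$\psi_i(x)=c_i\quad\text{whenever }0\le x\le c\text{ and }x_i=c_i.\tag{12}$$

*Proof* The $i$th coordinate of $\pi(x,z)$ is the median of $0$, $z_i$ and $\psi_i(x)$. So $\pi(\cdot,z)$ is a contraction, and (U) holds.

If $S$ is universal, Theorem 2.2 shows that $E$ is a box. Comparing it with $S(0)$ near $0$ and with $S(c)$ near $c$ gives $E=[0,c]$. Comparing it with $S(x)$ at a point with $x_i=c_i$ gives (12).

Conversely, assume (12), and let $\kappa<1$ be the contraction constant. If $x\in[0,c]$ and $x_i<c_i$, then $\psi_i(x)\ge c_i-\kappa(c_i-x_i)>x_i$. Thus $S(x)$ coincides with $[0,c]$ near each $x\in[0,c]$. By (5), $R=\Pi_{[0,c]}$. Hence $E=[0,c]$, and statement (iii) of Theorem 2.2 holds. □

For example, (12) fails for the affine obstacle $\psi(x_1,x_2)=((1+x_2)/3,\,1/2)$. A single noncompact value of $T$ can therefore destroy existence, although all the constraint sets are rectangles with nonempty interior.

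### 3.3 Traffic networks

We use the model of [7, Sect. 3.4]. There are $l$ origin–destination pairs and $m$ paths, each serving one pair. The matrix $\phi$ is the pair–path incidence matrix, and $A=\prod_{s=1}^m[0,\Gamma_s]$. The demand $g:A\to\mathbb R^l$ and the tolerance $\varepsilon:A\to\mathbb R_+$ are continuous, and
$$S(f)=\{h\in A\mid|\phi h-g(f)|\le\varepsilon(f)\}.$$
A flow $f$ is *feasible* if $f\in S(f)$.

Let $T$ be a cost multifunction. Following [7,10], a feasible flow $f$ is a *weak equilibrium* if, for any paths $q,s$ of the same pair with $f_q<\Gamma_q$ and $f_s>0$, some $t\in T(f)$ satisfies $t_q\ge t_s$. It is a *strong equilibrium* if this holds for all $t\in T(f)$. Transferring a small amount of flow from $s$ to $q$ shows that
$$f\text{ feasible and }P_T(f)\cap A_{\phi f}=\emptyset\ \Longrightarrow\ f\text{ is a weak equilibrium}.\tag{13}$$

Corollary 3.7 of [7] asserts that (C) alone guarantees a weak equilibrium. Its exact range of validity is as follows.

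**Theorem 3.1** *For a given network, demand and tolerance, the following are equivalent.*

*(i) Every cost $T$ satisfying (C) has a weak equilibrium.*

*(ii) There is $u\in\phi(A)$ such that $|u-g(f)|\le\varepsilon(f)$ for all $f\in A_u$.*

*If (ii) fails, a cost violating (i) can be chosen with closed convex values in $(0,\infty)^m$. Alternatively, it can be chosen with convex values in $(0,1]^m$.*

*Proof* Let $E$ be the closed set of feasible flows. Statement (ii) says that $E$ contains a nonempty fibre, so it implies (i) by Theorem 2.1 and (13).

If (ii) fails, take $T$ from (2) with $M>\max_s\Gamma_s$. All costs are then positive. The last term of (2) adds the same amount to all paths of a pair. Hence a weak equilibrium $f$, with $\phi f\in B$, satisfies $(f-p_B)_q\ge(f-p_B)_s$ for all $q,s$ as in the definition.

For $h\in A_{\phi f}$, the vector $h-f$ is a nonnegative combination of transfers from such paths $s$ to such paths $q$. Thus $\langle f-p_B,h-f\rangle\ge0$ on $A_{\phi f}$, that is, $f=\Pi_{A_{\phi f}}(p_B)$. This contradicts (1).

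For the bounded version, replace each $t\in T(f)$ by $t/\sum_st_s$. This preserves convexity of the values, the map $P_T$ and the set of weak equilibria. □

The examples below use $l$ pairs, each joined by two parallel links of capacity $2$. We use the coordinates
$$u_j=f_{j1}+f_{j2}-2,\qquad w_j=f_{j1}-f_{j2},$$
in which $A=\{|u_j|+|w_j|\le2,\ j=1,\dots,l\}$. Write $\mathbf 2=(2,\dots,2)$. Let $[\alpha;\beta]$ denote the cost vector with entries $\alpha_j+\beta_j$ and $\alpha_j-\beta_j$ on the two links of pair $j$. Then
$$\langle[\alpha;\beta],h-f\rangle=\langle\alpha,u(h)-u(f)\rangle+\langle\beta,w(h)-w(f)\rangle.$$
If $\beta_j$ has one nonzero sign throughout $T(f)$, a weak equilibrium $f$ must satisfy
$$w_j=-(2-|u_j|)\operatorname{sign}\beta_j.\tag{14}$$

**Example 3.1** Let $l=1$ and $g(f)=2+w/2$, and let $\varepsilon\in[0,1)$ be constant. All the sets $S(f)$ are nonempty. Define
$$T(f)=\begin{cases}\{[1;-\tfrac12]\}&\text{if }u<0,\\ \{[1;\beta]\mid-\tfrac12\le\beta<0\}&\text{if }u=0,\\ \{[1;u/8]\}&\text{if }u>0.\end{cases}$$
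All link costs lie between $1/2$ and $3/2$.

Condition (C) needs checking only at flows $f$ with $u(f)=0$. There $h\in P_T(f)$ means that $u(h)\le0$ and $\langle[1;-\frac12],h-f\rangle<0$. These conditions give $h\in P_T(f')$ for nearby $f'$ with $u(f')\le0$. If $u(f')>0$, then $\langle T(f'),h-f'\rangle\le-u(f')+4u(f')/8<0$. So (C) holds.

By (14), a weak equilibrium would satisfy
$$|\phi f-g(f)|=|u-w/2|=1+|u|/2>\varepsilon,$$
contrary to feasibility. Thus [7, Corollary 3.7] is false, even for two links and a positive tolerance.

For constant tolerances, Theorem 3.1 says that existence is guaranteed exactly when $\varepsilon\ge\varepsilon^*$, where
$$\varepsilon^*=\min_{u\in\phi(A)}\ \max_{f\in A_u}|u-g(f)|.$$
The minimum is attained, by Hoffman's theorem. We compare this threshold with $\omega=\max_{u\in\phi(A)}\operatorname{diam}g(A_u)$, the largest change in demand that rerouting alone can cause.

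**Corollary 3.3** *If $g(A)\subseteq\phi(A)$, then*
$$\varepsilon^*\le\sqrt{\frac{l}{2(l+1)}}\ \omega.$$
*For every $l$, equality holds for some network and demand with $\omega>0$.*

*Proof* Let $c(u)$ be the center of the smallest ball containing $g(A_u)$. This ball is unique and $A_u$ is Hausdorff continuous in $u$, so $c$ is continuous. Moreover, $c(u)\in\operatorname{co}g(A_u)\subseteq\phi(A)$. By Brouwer's theorem, $c(u)=u$ for some $u$. Jung's theorem [9] says that a subset of $\mathbb R^l$ of diameter at most $\omega$ lies in a ball of radius $\omega\sqrt{l/(2(l+1))}$. The inequality follows.

For equality, use the parallel network and the coordinates $u,w$ above. Let $\Delta\subseteq\mathbb R^l$ be a regular simplex with center $0$ and circumradius $1/2$, and put $g(f)=\mathbf 2+\Pi_\Delta(w)$. On a fibre with $|u|\le1$, the range of $g-\mathbf 2$ is all of $\Delta$, and some vertex of $\Delta$ is at distance at least $1/2$ from $u$. If $|u|>1$, every point of $\Delta$ is at distance more than $1/2$ from $u$. Hence $\omega=\operatorname{diam}\Delta$ and $\varepsilon^*\ge1/2=\omega\sqrt{l/(2(l+1))}$. □

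We finish with what remains true below the threshold. Parts (a) and (b) of the next statement are direct consequences of Theorem 1.2. They repair Corollaries 3.6 and 3.7 of [7]. Part (c) shows that, with a positive tolerance, a counterexample cannot be concentrated at one point as it is in Theorem 2.2.

**Proposition 3.1** *Assume that $S(f)\ne\emptyset$ for all $f\in A$.*

*(a) If $P'(f)=\{h\in A\mid\exists t\in T(f),\ \langle t,h-f\rangle<0\}$ has convex values and open lower sections, then a strong equilibrium exists.*

*(b) If $T$ satisfies (C) and has compact values, then a weak equilibrium exists.*

*(c) Let $g$ be Lipschitz, let $\varepsilon>0$ be constant, and suppose that the closed ball of radius $\varepsilon$ about each $g(f)$ lies in $\phi(A)$. Let $T$ satisfy (C) and have compact values outside a closed set $Z$. If no weak equilibrium exists, then $Z$ has positive $l$-dimensional Hausdorff measure.*

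*Proof* Put $\hat g=\Pi_{\phi(A)}\circ g$ and $K(f)=A_{\hat g(f)}$. The map $K$ is Hausdorff continuous, and $K(f)\subseteq S(f)$ because $S(f)\neq\emptyset$. The values of $P'$ are always open, and $P_T(f)$ is open when $T(f)$ is compact. Apply Theorem 1.2 to $K$, with $P'$ in (a) and with $P_T$ in (b). Its solution $f$ is feasible and satisfies $K(f)=A_{\phi f}$. Transferring flow as in (13) proves both assertions.

For (c), let $P=P_T$ outside $Z$ and $P=\emptyset$ on $Z$. This map is admissible and has open values. For $|\zeta|\le\varepsilon$, apply Theorem 1.2 to the constraint map $f\mapsto A_{g(f)+\zeta}$. We obtain a feasible flow $f$ with $\phi f-g(f)=\zeta$ and $P(f)\cap A_{\phi f}=\emptyset$. By (13), $f\in Z$. Thus the image of $Z$ under the Lipschitz map $\phi-g$ contains a ball of $\mathbb R^l$. □

**Example 3.2** The dimension $l$ in (c) cannot be increased when costs of both signs are allowed, as they are in [7]. On the parallel network, let $g(f)=\mathbf 2+w/2$ and $0<\varepsilon<1$. With $e_1=(1,0,\dots,0)$, define
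$$T(f)=\begin{cases}\big\{\big[\,u/|u|^3\,;\,u/|u|\,\big]\big\}&\text{if }u\ne0,\\ \{[\alpha;e_1]\mid\alpha\in\mathbb R^l\}&\text{if }u=0.\end{cases}$$
This cost is single-valued and continuous outside the $l$-dimensional cube $Z=\{f\in A\mid u=0\}$.

If $f\in Z$, then $P_T(f)=\{h\in Z\mid w_1(h)<w_1(f)\}$. A point $h$ of this set belongs to $P_T(f')$ for nearby $f'\in Z$. For $f'\notin Z$, we have $\langle T(f'),h-f'\rangle\le-1/|u(f')|+4\sqrt l$, which is negative near $f$. So (C) holds.

Apply (14) to an index with $u_j\ne0$, or to $j=1$ if $u=0$. A weak equilibrium would satisfy $|u_j-w_j/2|\ge1>\varepsilon$, contrary to feasibility. Hence there is none.
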